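\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\var}{\mathop{\rm var}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbbP}{\mathbb{P}}
\newcommand{\bbbJ}{\mathbb{J}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{{\rm d}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Index of Dispersion of Thinned Counts\\
in Finite Birth--Death Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transitions of an irreducible birth--death process with finitely many states are counted after independent thinning, with retention probabilities that depend on the state and on the direction of the jump. Daley, Nazarathy and Wang found an explicit formula for the asymptotic ratio of the variance of this count to its mean. We give an elementary proof of about a page, valid for every initial distribution. Adding an explicit bounded term to the count makes its drift constant, and the variance rate is then a weighted sum of squared jumps. As a supplement we prove the formula they conjectured for infinitely many states, assuming that the process is non-explosive and positive recurrent, the counting rate is positive and finite, the series in the formula converges, and the initial distribution is bounded by a multiple of the stationary one.
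\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a queue can be markedly less variable when the arrival rate matches the service capacity than when it does not. This is the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) of Nazarathy and Weiss \cite{NW}. In the simplest models the output consists of all the deaths of a birth--death process. When customers may renege, only some of the deaths are outputs, and one is led to thinned counts.

Let $Q$ be an irreducible birth--death process in continuous time on $\bbbJ=\{0,1,\ldots,J\}$, where $1\le J<\infty$. Given the path of $Q$, retain its transitions independently: a birth from state $i$ with probability $q_i^+$, and a death from state $i$ with probability $q_i^-$. Here $q_0^-=q_J^+=0$, and the other probabilities are not all zero. Write $N_q(0,t]$ for the number of transitions retained during $(0,t]$. The quantity of interest is the asymptotic index of dispersion
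\begin{equation}
\label{eq:D}
\DD := \lim_{t\to\infty}\frac{\var N_q(0,t]}{\E\big[N_q(0,t]\big]}.
\end{equation}

For the count of all deaths, $\DD$ was evaluated in \cite{NW} through the theory of Markovian arrival processes, and the result was applied to many-server queues in \cite{DLN}. The formula for general $q_i^\pm$, Theorem~\ref{thm:main} below, is due to Daley, Nazarathy and Wang \cite{DNW}. Their proof, the only one we know of, passes to a renewal--reward process and applies the variance formula of \cite{BS}. The cycle moments are then obtained from a joint transform, five linear systems and the explicit inverse of a tridiagonal matrix. One could instead start from general variance formulae for transition counts of finite chains \cite{He,HV}, which leave a linear system to be solved and its solution to be summed.

The proof given here uses none of these results. We add to $N_q$ a bounded term that makes its drift the same in every state. The variance of such a process grows at the rate at which its squared jumps accumulate, and summing the squares gives the formula. From the theory of Markov chains we need only detailed balance and convergence to the stationary distribution.

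The device of adding a function of the state is classical. It underlies the treatment of additive functionals through Poisson's equation and martingales; see Glynn and Meyn \cite{GM}. The closest use of Poisson's equation is by Whitt \cite{Whitt}, who gives explicit asymptotic variances for time averages of birth--death processes. In connection with BRAVO, Glynn and Wang \cite{GW} compute variances of Brownian departure processes by stochastic calculus. What we add is the observation that the increments of the required function are already visible in the formula of \cite{DNW}. There is thus no equation to solve, and one subtraction verifies that the drift is constant. The variance can then be differentiated directly, without martingale theory.

Section~\ref{sec:setup} fixes notation and states the results. Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:infinite} is a supplement that establishes the infinite state formula conjectured in \cite{DNW} under the conditions of Theorem~\ref{thm:infinite}. Two examples follow in Section~\ref{sec:examples}.

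\section{Setup and Main Result}
\label{sec:setup}

In state $i$, births occur at rate $\lambda_i$ and deaths at rate $\mu_i$. These rates are positive, except that $\lambda_J=\mu_0=0$. Whatever the initial distribution, $\bbbP\{Q(t)=i\}\to\pi_i>0$, where the stationary distribution $\{\pi_i\}$ obeys detailed balance,
\begin{equation}
\label{eq:balance}
\pi_k\lambda_k=\pi_{k+1}\mu_{k+1}\qquad\text{for}\qquad 0\le k<J.
\end{equation}
Following \cite{DNW}, introduce the thinned rate and two distribution functions on $\bbbJ$,
\begin{equation}
\label{eq:defs}
\lbar:=\sum_{i\in\bbbJ}\pi_i(\lambda_iq_i^++\mu_iq_i^-),
\qquad
P_k:=\sum_{i=0}^k\pi_i,
\qquad
\Lambda_k:=\frac1{\lbar}\sum_{i=0}^k\pi_i(\lambda_iq_i^++\mu_iq_i^-).
\end{equation}
Thus $\lbar>0$, $P_{-1}=\Lambda_{-1}=0$ and $P_J=\Lambda_J=1$.

\begin{theorem}[Daley, Nazarathy and Wang \cite{DNW}]
\label{thm:main}
Let $J$ be finite. For every initial distribution on $\bbbJ$, the limit \eqref{eq:D} exists and
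\begin{equation}
\label{eq:main}
\DD=1+2\sum_{k=0}^{J-1}R_k,
\end{equation}
where
\begin{equation}
\label{eq:Rd}
R_k:=(P_k-\Lambda_k)\big(d_k+q_k^+-q_{k+1}^-\big)
\qquad\text{and}\qquad
d_k:=\frac{\lbar(P_k-\Lambda_k)}{\pi_k\lambda_k}.
\end{equation}
\end{theorem}

\subsection*{The Infinite State Space Case}

Take now $\bbbJ=\{0,1,\ldots\}$, with all rates positive except $\mu_0=0$, and keep the definitions \eqref{eq:defs} and \eqref{eq:Rd}. It is conjectured in \cite{DNW} that \eqref{eq:main} persists under regularity conditions, which are left open there. The following conditions suffice.

\begin{theorem}
\label{thm:infinite}
Let $Q$ be non-explosive and positive recurrent on $\{0,1,\ldots\}$, with $0<\lbar<\infty$. Suppose that $\sum_kR_k$ converges and that $\bbbP\{Q(0)=i\}\le C\pi_i$ for some constant $C$ and all $i$. Then the limit \eqref{eq:D} exists and equals
\[
\DD_\infty:=1+2\sum_{k=0}^\infty R_k.
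\]
\end{theorem}

The condition on $Q(0)$ covers the stationary process and every fixed initial state. Example~\ref{ex:infinite} shows that it cannot simply be dropped.

\section{Proof of the main result}
\label{sec:proof}

We first correct the count so that its drift is constant, then differentiate the variance of the corrected count, and finally remove the correction.

\subsection*{A Count with Constant Drift}

With $d_k$ as in \eqref{eq:Rd} and $d_{-1}=d_J=0$, put
\[
h(i):=\sum_{k=0}^{i-1}d_k,
\qquad
Z(t):=N_q(0,t]+h(Q(t))-h(Q(0)).
\]
The process $Z$ jumps by $I+d_i$ at a birth from state $i$, and by $I-d_{i-1}$ at a death from state $i$, where $I\in\{0,1\}$ indicates whether the transition is retained. By \eqref{eq:Rd} and \eqref{eq:balance},
\[
\pi_i\lambda_id_i=\lbar(P_i-\Lambda_i)
\qquad\text{and}\qquad
\pi_i\mu_id_{i-1}=\lbar(P_{i-1}-\Lambda_{i-1})
\]
for all $i\in\bbbJ$; the first identity at $i=J$ and the second at $i=0$ read $0=0$. By \eqref{eq:defs}, the right-hand sides differ by $\pi_i(\lbar-\lambda_iq_i^+-\mu_iq_i^-)$. Subtracting and dividing by $\pi_i$, we find that the drift of $Z$ in every state $i$ is
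\begin{equation}
\label{eq:drift}
\lambda_i(q_i^++d_i)+\mu_i(q_i^--d_{i-1})=\lbar.
\end{equation}

\subsection*{A Variance Calculation}

Since $I^2=I$, the squared jumps of $Z$ accumulate in state $i$ at the mean rate
\begin{equation}
\label{eq:v}
v_i:=\lambda_i\big(q_i^++2q_i^+d_i+d_i^2\big)+\mu_i\big(q_i^--2q_i^-d_{i-1}+d_{i-1}^2\big).
\end{equation}
That is, if $\FF_t$ is the history of $(Q,N_q)$ up to time $t$ and $\Delta:=Z(t+\varepsilon)-Z(t)$, then
\[
\E[\Delta\mid\FF_t]=\lbar\,\varepsilon+O(\varepsilon^2),
\qquad
\E[\Delta^2\mid\FF_t]=v_{Q(t)}\,\varepsilon+O(\varepsilon^2).
\]
The error bounds are non-random and uniform in $t$, and all moments of $Z(t)$ are finite, because the jumps of $Z$ are bounded and their number is dominated by a Poisson process of rate $\max_i(\lambda_i+\mu_i)$. Expanding $(Z(t)+\Delta)^2$ and letting $\varepsilon\downarrow0$ gives
\[
\frac{\dd}{\dd t}\E[Z(t)]=\lbar,
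\qquad
\frac{\dd}{\dd t}\E[Z(t)^2]=2\lbar\,\E[Z(t)]+\E[v_{Q(t)}].
\]
The term $2\lbar\,\E[Z(t)]$ is the derivative of $(\E[Z(t)])^2$. Hence
\begin{equation}
\label{eq:Zmoments}
\E[Z(t)]=\lbar t,
\qquad
\frac{\var Z(t)}{t}=\frac1t\int_0^t\E[v_{Q(s)}]\,\dd s\longrightarrow\sum_{i\in\bbbJ}\pi_iv_i
\quad\text{as }t\to\infty.
\end{equation}

\subsection*{The Final Expression}

As $|N_q(0,t]-Z(t)|\le\sum_k|d_k|$, the means of $N_q(0,t]$ and $Z(t)$ differ by at most this constant. So do their standard deviations, by the triangle inequality in $L^2$. Therefore \eqref{eq:Zmoments} shows that $\DD$ exists and equals $\sum_i\pi_iv_i/\lbar$.

In this sum, the terms of \eqref{eq:v} that do not involve $d$ add up to $\lbar$. For the others, pair the birth from $k$ with the death from $k+1$, which has the same weight by \eqref{eq:balance}. This gives
\begin{equation}
\label{eq:sum}
\sum_{i\in\bbbJ}\pi_iv_i
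=\lbar+2\sum_{k=0}^{J-1}\pi_k\lambda_kd_k\big(d_k+q_k^+-q_{k+1}^-\big)
=\lbar\Big(1+2\sum_{k=0}^{J-1}R_k\Big),
\end{equation}
and \eqref{eq:main} follows. \qed

\section{Proof for the Infinite State Space}
\label{sec:infinite}

To prove Theorem~\ref{thm:infinite} we use the same $h$ and $Z$. The identity \eqref{eq:drift} is unchanged, and \eqref{eq:sum} holds with $J=\infty$ because the birth and death terms being paired are non-negative. Two points need attention: the rates and jumps may be unbounded, and so may $h$.

\subsection*{Unbounded Rates and Jumps}

In place of differentiation we use the standard isometry for compensated sums of jumps \cite[Theorem~II.1.33]{JS}, in the following form. Let $X$ start at $0$ and move only at transitions of the non-explosive process $Q$, by amounts determined by the state, the direction and the indicator $I$. Let $a_i$ be its drift and $w_i$ its mean rate of squared jumps in state $i$. Then
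\begin{equation}
\label{eq:isometry}
X(t)-\int_0^ta_{Q(s)}\,\dd s
\quad\text{has mean $0$ and variance}\quad
\int_0^t\E[w_{Q(s)}]\,\dd s,
\end{equation}
provided that the last integral is finite.

The bound $\bbbP\{Q(s)=i\}\le C\pi_i$ holds at $s=0$, and hence for all $s$. Dominated convergence and \eqref{eq:sum} show that $\E[v_{Q(s)}]$ is bounded and tends to $\lbar\DD_\infty$. Taking $X=Z$ in \eqref{eq:isometry}, we get $\E[Z(t)]=\lbar t$ and $t^{-1}\var Z(t)\to\lbar\DD_\infty$. By the triangle inequality in $L^2$, it remains to prove that
\begin{equation}
\label{eq:small}
\E\big[\big(h(Q(t))-h(Q(0))\big)^2\big]=o(t).
\end{equation}
The left-hand side is at most $C$ times its stationary value, so we may assume that $Q$ is stationary.

\subsection*{A Time Reversal Estimate}

Estimates such as \eqref{eq:small} are familiar from the work of Kipnis and Varadhan \cite{KV} on reversible processes. We use the forward--backward argument of Lyons and Zheng \cite{LZ}.

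Put $\delta_k:=q_k^+-q_{k+1}^-$. Then $d_k^2\le\delta_k^2+2d_k(d_k+\delta_k)$ and $\delta_k^2\le q_k^++q_{k+1}^-$, so that
\begin{equation}
\label{eq:energy}
\sum_{k=0}^\infty\pi_k\lambda_kd_k^2\le\lbar\DD_\infty<\infty.
\end{equation}
Fix $n$, let $g(i):=h(i)-h(\min\{i,n\})$, and take $X(t)=g(Q(t))-g(Q(0))$ in \eqref{eq:isometry}. Writing $A(t)$ for the integral of its drift, and using \eqref{eq:balance}, we have
\[
\E\big[(X(t)-A(t))^2\big]=2t\sum_{k\ge n}\pi_k\lambda_kd_k^2.
\]
By \eqref{eq:balance}, reversing time on $[0,t]$ preserves the law of $Q$. It changes the sign of $X(t)$ and leaves $A(t)$ unchanged, so $\E[(X(t)+A(t))^2]$ has the same value. Since $2X^2\le(X-A)^2+(X+A)^2$, this value is an upper bound for $\E[X(t)^2]$. As $h-g$ is bounded,
\[
\limsup_{t\to\infty}\frac1t\,\E\big[\big(h(Q(t))-h(Q(0))\big)^2\big]\le2\sum_{k\ge n}\pi_k\lambda_kd_k^2.
\]
Letting $n\to\infty$ and using \eqref{eq:energy} gives \eqref{eq:small}, and with it Theorem~\ref{thm:infinite}. \qed

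\section{Examples and Illustrations}
\label{sec:examples}

\subsection*{A Finite State Queue}

\begin{example}
{\bf The BRAVO constant $2/3$.}
Count all departures, and no arrivals, of an M/M/1/$K$ queue whose arrival and service rates are equal. Then $J=K$, $\pi_i=1/(K+1)$, $\Lambda_k=k/K$ and $d_k=(K-k)/(K+1)$. The corrected count splits each unit of output in two: it credits $d_k$ to the step from $k$ to $k+1$, and $1-d_k$ to the step back. Summing the squares, we recover the value found in \cite{NW},
\[
\DD=\frac1K\sum_{k=0}^{K-1}\big(d_k^2+(1-d_k)^2\big)=\frac{2K+1}{3(K+1)}.
\]
The splitting points $d_k$ are evenly spaced in $(0,1)$, which explains why the limit as $K\to\infty$ is $\int_0^1\big(x^2+(1-x)^2\big)\,\dd x=2/3$.
\end{example}

\subsection*{Infinite State Queues}

\begin{example}
\label{ex:infinite}
{\bf Poisson arrivals and constant retention probabilities.}
Let $\lambda_i=\lambda$ for all $i\ge0$, with any positive death rates that make $Q$ positive recurrent. Retain births with probability $q^+$ and deaths with probability $q^-$, where $q^++q^->0$. Then $\lbar=\lambda(q^++q^-)$ and $\Lambda_k=(q^+P_k+q^-P_{k-1})/(q^++q^-)$, so $d_k=q^-$. For a stationary or fixed initial state, Theorem~\ref{thm:infinite} gives
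\[
\DD=1+\frac{2q^+q^-}{q^++q^-}.
\]
This confirms the value computed formally for the M/M/1 queue in \cite{DNW}.

In particular $\DD_\infty=1$ for the departures of an M/M/$\infty$ queue with service rate $\mu$. Given $Q(0)$, the number of initial customers who have left by time $t$ is binomial with parameters $Q(0)$ and $1-e^{-\mu t}$. If $Q(0)$ has finite mean and infinite variance, then so does $N_q(0,t]$ for every $t>0$. Thus Theorem~\ref{thm:infinite}, unlike Theorem~\ref{thm:main}, needs some restriction on the initial distribution.
\end{example}

\end{document}
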